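# Emulating Event-Triggered Distributed Algorithms under Independent Packet Loss: The Exact Worst-Case Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered algorithm saves packets by letting silence carry information, but a lost packet also looks like silence. This paper determines the cost of removing that ambiguity for all such algorithms at once. The network is synchronous and bidirectional, packets are lost independently with probability $p$, and the measurements do not depend on the losses. An emulator is constructed that reproduces the loss-free run of any algorithm, up to a logarithmic lag, with $\Gamma(p)+\varepsilon$ packets per original packet, acknowledgments included. It takes $O(\ln(2\Delta/\varepsilon))$ slots per round, where $\Delta$ is the maximum degree. The constant $\Gamma(p)$ is given by an explicit recursion and equals $(2-p)/(1-p)^2$ for $p\le(3-\sqrt5)/2$. On every network, there is an algorithm for which no almost surely correct emulator has a smaller constant. If the bit-rate of the algorithm tends to zero, and the sensors know the network size and share random numbers, the slowdown can be removed. The cost is then $2\Gamma(p)+\varepsilon$, or $\Gamma(p)+\varepsilon$ with a short header, and the lag is sublinear, with a large network-dependent constant. Convergence rates of distributed estimators with polynomially decaying bit-rate therefore carry over to lossy links.

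## I. INTRODUCTION

Radio transmission dominates the energy budget of a sensor network, so distributed estimators are designed to transmit rarely. He et al. [2] obtained convergence with a communication rate that decays to zero, and Ke et al. [3] did so with one-bit packets. In these algorithms almost all links are eventually silent in a typical round, and the receivers use that silence in their updates.

Packet loss undermines this design, because a receiver cannot tell a lost packet from an untriggered event. Wang, Zhao, Zhang and Johansson [1] identify this as the central difficulty. They overcome it for one algorithm by rescaling the received bits with the known loss probability. Other remedies are tied to linear Gaussian remote estimation [4], [5]. This raises a general question: can every event-triggered algorithm be protected against loss while keeping its speed and its low bit-rate, and at what cost?

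The obvious methods fail. Announcing silence explicitly destroys the decaying bit-rate. Repeating each packet until errors are summable costs a growing factor in packets and in time. Acknowledgments inform the sender, but the receiver must still decide how long to wait for a packet that may not exist.

The closest general results come from interactive coding. Rajagopalan and Schulman [6] simulate any protocol over a noisy network with slowdown $O(\ln(\Delta+1))$, using every link in every round. Censor-Hillel et al. [7] treat radio networks with collisions in which loss looks like silence. Their general simulation has slowdown $O(\Delta\ln^2\Delta)$ and replaces silence by tokens. Gelles and Iyer [8] exploit silence between two parties, but their erasures are visible to the receiver. For protocols with a fixed speaking order, [9] keeps the communication within a constant factor, though not the number of rounds, and [10] proves a logarithmic blow-up when the coded speaking order is also fixed. For a single message, Chu and Halpern [11] compute the expected cost of sending until acknowledged. None of these works preserves both the running time and the number of packets of an algorithm whose transmission times depend on the data.

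This paper answers the question for synchronous bidirectional networks with independent losses and exogenous measurements. The main contributions are as follows.

- A universal emulator is designed with cost $\Gamma(p)+\varepsilon$ per packet, logarithmic lag and slowdown $O(\ln(2\Delta/\varepsilon))$. Neither the cost nor the slowdown depends on the number of sensors (Theorem 1).
- The constant $\Gamma(p)$ is shown to be optimal in the worst case over algorithms, for every $p$ and every network, among emulators that almost surely meet a deterministic deadline from some time on (Theorem 2).
- For algorithms with vanishing bit-rate, the slowdown is removed by a random compression of time, which uses shared random numbers and the network size. The cost remains independent of the network. It is optimal with a short header and within a factor of two of optimal without one (Theorem 3). Corollary 1 transfers convergence results to lossy links.

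Section II formulates the problem and Section III constructs the emulators. Section IV states and proves the results. Section V evaluates the optimal cost, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Graph theory

The sensors $1,\dots,m$, with $m\ge2$, are the vertices of an undirected graph of maximum degree $\Delta$. Each edge gives two directed links, and $\mathcal E$ is the set of all links. Write $\mathrm{In}(i)$ for the links entering $i$. For $e=(i,j)$, put $P(e)=\{e\}\cup\mathrm{In}(i)$. Then $|P(e)|\le\Delta+1$, and each link belongs to at most $\Delta+1$ of these sets.

### B. System description

In round $k$, sensor $i$ obtains an input $u_{k,i}$. In the model of [1], this consists of a regressor $\phi_{k,i}$, a binary measurement $I\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}$ of the unknown parameter $\theta$, and a dither. Here the inputs are arbitrary.

Let $\mathcal Z$ be the set of packet contents, for example $\{-1,1\}$, and let $\varnothing$ denote silence. An *algorithm* $\Pi$ is a family of maps, defined for all arguments, that give the symbol on each link $e=(i,j)$:

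$$z_{k,e}=f_{k,e}\big(u_{1,i},\dots,u_{k,i};\ (z^{k-1}_{e'})_{e'\in\mathrm{In}(i)}\big)\in\mathcal Z\cup\{\varnothing\},\tag{1}$$

where $z_e^k=(z_{1,e},\dots,z_{k,e})$. The estimate $\hat\theta_{k,i}$ is a function of the inputs and incoming symbols of sensor $i$ up to round $k$. The solution of (1) is the *true run*. Let $B(k)$ count its packets in rounds $1,\dots,k$. The global average communication rate of [1] is $\kappa(k)=B(k)/(k|\mathcal E|)$.

The physical network operates in slots. In each slot a link carries at most one packet, which either arrives in that slot or is observed as silence. There is no free feedback.

An *emulator with period $S$* is a protocol for this network. Period $k$ consists of slots $(k-1)S+1,\dots,kS$, and $u_{k,i}$ becomes available at its start. Thus $S=1$ means no slowdown. At the end of period $k$, the receiver of each link $e$ holds a finite word $r_e$, called its *record*, which it may later revise. Two quantities measure performance.

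- The *cost* $N(k)$ counts all packets sent in the first $k$ periods, including acknowledgments and lost packets.
- The *lag* $\ell_e(k)$ is the least $\ell\ge0$ such that $r_e$ begins with $z_e^{k-\ell}$. Put $\ell_i(k)=\max_{e\in\mathrm{In}(i)}\ell_e(k)$ and $\ell(k)=\max_i\ell_i(k)$.

If $\ell_i(k)\le\lambda<k$, then sensor $i$ can compute $\hat\theta_{k-\lambda,i}$ exactly from its inputs and records.

### C. Assumptions

**Assumption 1.** The graph is connected and its links can be addressed separately. The sensors share a clock and know $\Delta$, their own labels and those of their neighbors.

**Assumption 2.** Losses are independent over links and slots, each with probability $p\in(0,1)$. Put $q=1-p$.

**Assumption 3.** The inputs, the losses and any random numbers used by the emulator are mutually independent.

Assumption 3 covers estimation, but excludes control loops in which losses affect later measurements. Unless stated otherwise, emulator packets take values in $\mathcal Z$, so one-bit algorithms keep one-bit packets. The goal is to minimize $N(k)/B(k)$ while keeping the period and the lag small.

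## III. ALGORITHM DESIGN

The optimal cost is defined by the recursion

$$U_0=0,\qquad W_x=\min_{0\le y\le x}(U_y+p^yU_x),\qquad U_{x+1}=1+qW_x+pU_x,\tag{2}$$

together with

$$\Gamma_y=\frac{1/q+U_y}{1-p^y},\qquad\Gamma(p)=\min_{y\ge1}\Gamma_y.\tag{3}$$

Lemma 1 below shows that this minimum exists. The following two procedures, run between a caller and a callee, realize these numbers.

**Bursts.** Burst$(0)$ is empty. Burst$(x+1)$ has three consecutive parts, each with its own reserved slots.

1. The caller sends one packet.
2. If that packet arrives, the callee calls Burst$(y)$, where $y$ attains $W_x$ in (2).
3. If the original caller received nothing in part 2, it calls Burst$(x)$.

By induction, Burst$(x)$ occupies a fixed number of slots, its callee receives nothing with probability $p^x$, and its expected cost is $U_x$. Indeed, the expected cost of Burst$(x+1)$ is $1+q(U_y+p^yU_x)+pU_x$.

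**Handshakes.** A handshake with parameters $y,R\ge1$ has $R$ cycles. In each cycle the caller sends its packet, unless it has already heard from the callee during the handshake. If the packet arrives, the callee calls Burst$(y)$ in the remaining slots of the cycle. The handshake is *confirmed* if the caller hears anything, and confirmation implies delivery.

Each executed cycle has expected cost $1+qU_y$ and gives confirmation with probability $\pi=q(1-p^y)$. Hence

$$\mathbb P(\text{not confirmed})=(1-\pi)^R,\qquad\mathbb E[\text{cost}]\le(1+qU_y)/\pi=\Gamma_y.\tag{4}$$

At most one packet is sent per slot, and a handshake that is not called costs nothing.

---

**Algorithm 1 (emulation with silent defaults).**

Period $k$ consists of frames $2k-1$ and $2k$. A link $e=(i,j)$ uses the first half of every frame if $i<j$, and the second half otherwise. This half has $F$ slots, so $S=4F$. It is divided into seven handshake intervals:

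QUERY, EVEN, ODD, KEEP, DELETE, APPEND-SILENCE, APPEND-PACKET.

The last four are *commands*. A message is identified by its interval, and only APPEND-PACKET uses the packet content.

Let $r_e(t)$ be the record after frame $t$, with $r_e(0)$ empty. The *default* operation is to append $\varnothing$ in odd frames and to keep the record in even frames. Initially no sender is in doubt. In frame $t$ of period $k$, link $e=(i,j)$ proceeds as follows.

1. *Resolving doubt.* If $i$ is in doubt, it calls QUERY. If $j$ receives it, $j$ calls EVEN or ODD, according to the parity of the number of frames in which it has received a command on $e$. If $i$ receives this answer, it is no longer in doubt.

2. *Target.* Put $h=\min\{k,\ 1+\min_{e'\in\mathrm{In}(i)}|r_{e'}(t-1)|\}$. Sensor $i$ evaluates (1) for rounds $1,\dots,h$, with its records in place of the incoming symbols. This gives a word $\hat r_e$ of length $h$.

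3. *Intended operation.* If $r_e(t-1)=\hat r_e$, the intended operation is to keep the record. If $r_e(t-1)$ is a proper prefix of $\hat r_e$, it is to append the next symbol of $\hat r_e$. Otherwise it is to delete the last symbol.

4. *Triggering.* If $i$ is not in doubt and the intended operation differs from the default, $i$ calls the corresponding command. If this is not confirmed, $i$ is in doubt.

5. *Update.* At the end of the frame, $j$ applies the command it received, or the default if it received none.

---

**Remark 1.** A sender in doubt issues no commands, so only its last command can be uncertain. The parity settles that command, as in the alternating bit protocol [13]. By induction, a sender that is not in doubt knows $r_e(t-1)$ and can carry out step 4.

Optimistic execution with rollback goes back to [12], and its analysis along space-time paths to [6]. The feature needed here is that defaults are free. The proof must then show that the wrong executions caused by a loss die out before they generate many packets.

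The second algorithm removes the slowdown. It turns $\Pi$ into an algorithm $\Pi'$ for *loss-free* links whose rounds last $S$ slots each. Algorithm 1 is then applied to $\Pi'$.

---

**Algorithm 2 (random compression of time).**

Put $\mu=8S$, $c=\lceil8|\mathcal E|/\varepsilon\rceil$, $K=2^c$ and $L=\mu^{2K}$. Divide the rounds of $\Pi$ into blocks of length $L$. Identify the rounds in a block with their offsets $0,\dots,L-1$, written with $K$ digits in base $\mu^2$.

For each block, the sensors share a fresh independent pair $(I,J)$. Here $I$ is a uniform digit position, and $J$ is independent of $I$ and uniform on $\{1,2,4,\dots,2^{c-1}\}$. Let $\tau(l)$ be the number obtained by deleting digit $I$ from $l$.

Block $w$ is started as soon as block $w-1$ is finished and slot $wL$ has passed, so that its inputs are known.

1. *Fast pass.* There are steps $s=0,\dots,L/\mu^2-1$, each lasting $2\mu$ rounds of $\Pi'$. Each sensor keeps a *draft* of its incoming symbols in the block, initially all $\varnothing$. Evaluating (1) on the earlier blocks and the draft gives its *plan* of outgoing symbols.

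   At the start of step $s$, the sensor finds the first offset $l$ that exceeds all offsets it has announced and at which it plans a packet. Suppose that $l$ exists, that $\tau(l)=s$, and that it has transmitted in fewer than $J$ steps. It then announces $l$ by sending a *notice* on each link with a packet planned at $l$. The notice gives the packet content and the deleted digit. The receiver recovers $l$ and updates its draft.

2. *Check.* Each sensor compares its final plan with the notices it sent, and raises an alarm if they differ. Alarms are flooded for $m$ rounds, with each link used at most once.

3. *Repair.* If there was no alarm, the drafts are accepted. Otherwise they are discarded, and the block is run round by round in $L$ rounds of $\Pi'$.

If headers are allowed, a notice is one packet with the deleted digit in its header. Otherwise it is two packets. The digit is written as $d_1\mu+d_2$, and the content is sent at position $d_1$ of the first half of the step and at position $d_2$ of the second half. On incoming words that cannot arise from these rules, $\Pi'$ is defined to stay silent.

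---

**Remark 2.** Deleting a digit shortens time by the factor $\mu^2$. It preserves the order of two offsets unless it is the first digit in which they differ. That only these digits matter for the order is also the observation behind fusion trees [14].

## IV. MAIN RESULTS

This section establishes the performance of Algorithm 1, the matching lower bound, and the emulation without slowdown. It begins with the properties of (2).

**Lemma 1.**

(a) The sequences $U_x$ and $W_x$ are nondecreasing, and $W_x\le U_y+p^yU_x$ for all $y\ge0$.

(b) The minimum in (3) is attained, and $U_x\to\Gamma(p)$.

(c) If $\Gamma_{y+1}\ge\Gamma_y$, then $\Gamma_j\ge\Gamma_y$ for all $j\ge y$. In particular, $\Gamma(p)=\Gamma_1=(2-p)/(1-p)^2$ for $p\le(3-\sqrt5)/2$.

(d) $2/q\le\Gamma(p)\le3.5/q$.

*Proof.* (a) We have $U_1=1$ and $W_x\le U_x$. Suppose $U_0\le\dots\le U_x$. Each term of $W_x$ with $y<x$ dominates the corresponding term of $W_{x-1}$, and the term $y=x$ is at least $U_{x-1}\ge W_{x-1}$. Thus $W_x\ge W_{x-1}$ and $U_{x+1}\ge U_x$. For $y>x$, use $U_y\ge U_x\ge W_x$.

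(b) Taking $y=1$ in (a) gives $U_{x+1}\le1+q+(1-q^2)U_x$, so $U_x$ has a finite limit $U$. Passing to the limit in (2) yields

$$U-1/q=\inf_{y\ge0}(U_y+p^yU).$$

The expression in parentheses equals $U$ at $y=0$ and tends to $U$ as $y\to\infty$. The infimum is therefore attained at some $y\ge1$. Rearranging gives $U=\min_y\Gamma_y$.

(c) Put $G_j=U_j+p^j\Gamma_y$. Then $\Gamma_j\ge\Gamma_y$ is equivalent to $G_j\ge G_y$. Since $G_{j+1}=1+qW_j+pG_j$ and $W_j$ is nondecreasing, $G_{j+1}\ge G_j$ implies $G_{j+2}\ge G_{j+1}$. Finally $U_2=2$, so $\Gamma_2\ge\Gamma_1$ is equivalent to $p^2-3p+1\ge0$.

(d) From (2), $(1-p^y)/q\le U_y\le y$. The left inequality gives $\Gamma_y\ge2/q$. For $y=\lceil1/q\rceil$, the right one gives $q\Gamma_y\le(1+v)/(1-e^{-v})$ with $v=qy\in[1,2]$. This is at most $3.5$, because $3.5(1-e^{-v})-1-v$ is concave and positive at both endpoints. ∎

**Theorem 1.** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. The parameters of Algorithm 1 can be chosen so that $S\le C_p\ln(2\Delta/\varepsilon)$, with $C_p$ depending only on $p$, and the following hold for every algorithm and every input sequence.

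(i) $\mathbb EN(k)\le(\Gamma(p)+\varepsilon)B(k)$ for all $k$. If $B(k)\to\infty$, then $\limsup_kN(k)/B(k)\le\Gamma(p)+\varepsilon$ a.s.

(ii) $\mathbb P(\ell_i(k)\ge d)\le\varepsilon^d$ for all $i$, $k$ and $d\ge1$.

(iii) $\ell(k)\le2\ln(1+B(k))+O(1)$ a.s.

If only a bound $p\le\bar p<1$ is known, the same holds with $\Gamma_1$ in place of $\Gamma(p)$ and a constant depending on $\bar p$. This loses nothing in cost when $p\le(3-\sqrt5)/2$.

*Proof.* Fix the inputs, so that the true run is deterministic. Choose $y$ attaining (3). If only $\bar p$ is known, choose $y=1$, for which the handshake does not depend on $p$.

Call a point $(e,t)$ *bad* if one of its seven handshakes would not be confirmed if called. This depends only on the losses in the slots reserved for that point, so different points are bad independently. By (4), each is bad with probability at most $\sigma^6$, where $\sigma^6=7(1-\pi)^R$. Since $F$ is linear in $R$ and $\sigma$ decays exponentially, some $R=O(\ln(2\Delta/\varepsilon))$ gives

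$$\sigma\le\frac1{8(\Delta+1)^2},\qquad4(\Delta+1)F\sigma\le\varepsilon.\tag{5}$$

With $y=1$, the value of $R$ chosen for $\bar p$ works for all smaller $p$.

**Part I: A recursion for the error.** Regard words as the vertices of the tree in which each word is joined to its one-symbol extensions. The distance is $\operatorname{dist}(r,r')=|r|+|r'|-2g$, where $g$ is the length of the longest common prefix. For a frame $t$ of period $k$, put

$$D_e(t)=\operatorname{dist}(r_e(t),z_e^k),\qquad D_e(0)=0.$$

Then $\ell_e(k)\le D_e(2k)$. Let $\chi_t=1$ for odd $t$ and $\chi_t=0$ for even $t$.

Fix $e=(i,j)$ and let $\bar D=\max_{e'\in P(e)}D_{e'}(t-1)$. The triangle inequality gives

$$\operatorname{dist}(r_{e'}(t-1),z_{e'}^k)\le\bar D+\chi_t,\qquad e'\in P(e).\tag{6}$$

We first bound the error of the target. Let $g$ be the smallest length of the longest common prefix of $r_{e'}(t-1)$ and $z_{e'}^k$ over $e'\in\mathrm{In}(i)$, attained at $e^*$. By (1), the first $\min\{k,g+1\}$ symbols of $\hat r_e$ are true. If $g+1\ge k$, then $\hat r_e=z_e^k$. Otherwise, $h\le|r_{e^*}(t-1)|+1$ gives

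$$\operatorname{dist}(\hat r_e,z_e^k)\le h+k-2(g+1)\le\operatorname{dist}(r_{e^*}(t-1),z_{e^*}^k)-1.$$

In both cases,

$$\operatorname{dist}(\hat r_e,z_e^k)\le(\bar D+\chi_t-1)^+.\tag{7}$$

The intended operation moves the record one edge toward $\hat r_e$, unless it is already there. Such a move either reduces the distance to $z_e^k$ by one, or ends on the tree path from $z_e^k$ to $\hat r_e$. By (6) and (7), the intended operation therefore gives $D_e(t)\le(\bar D+\chi_t-1)^+$. The default gives $D_e(t)\le\bar D+2$.

Call $(e,t)$ a *fault* if it is bad and some handshake is called there. At a point that is not a fault, the intended operation is applied and the sender ends the frame out of doubt. At a fault, either the intended operation or the default is applied. Define $Y_e(0)=0$, $M_e(t)=\max_{e'\in P(e)}Y_{e'}(t-1)$, and

$$Y_e(t)=\begin{cases}M_e(t)+2,&(e,t)\text{ is a fault},\\(M_e(t)+\chi_t-1)^+,&\text{otherwise}.\end{cases}\tag{8}$$

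By induction, $D_e(t)\le Y_e(t)$.

Call $(e,t)$ an *event* if $t=2k-1$ and $z_{k,e}\ne\varnothing$. Suppose $M_e(t)=0$. Then $(e,t-1)$ was not a fault, so the sender is not in doubt. All records in $P(e)$ are exact, so $\hat r_e=z_e^k$. Consequently:

$$\text{if }M_e(t)=0,\text{ a handshake is called only at an event, and it is APPEND-PACKET.}\tag{9}$$

**Part II: Every error has a witness.** A *path* with $n$ points is a sequence $(e_1,t_1),\dots,(e_n,t_1+n-1)$ with $e_l\in P(e_{l+1})$. At most $(\Delta+1)^{n-1}$ such paths start, or end, at a given point.

Suppose $Y_e(t)=d\ge1$. Follow maximizers in the definition of $M$ backward until reaching a point with $M=0$. This produces a path on which $Y>0$. By (8), its first point is a fault. By (9), that point is an event, so its frame is odd.

Let the path have $n$ points and $f$ faults. Along it, $Y$ rises by 2 at faults, falls by 1 at the other even frames, and is otherwise constant. There are $\lfloor n/2\rfloor$ even frames, of which at most $f-1$ are faults. Therefore $d\le2f-\lfloor n/2\rfloor+f-1\le3f-n/2$, and

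$$f\ge n/6+d/3,\qquad d\le2n.\tag{10}$$

A fixed path has at least $n/6+d/3$ bad points with probability at most $2^n\sigma^{n+2d}$. Summing over the paths that end at a link of $\mathrm{In}(i)$ in frame $2k$ gives

$$\mathbb P(\ell_i(k)\ge d)\le\sigma^{2d}\sum_{n\ge1}\big(2\sigma(\Delta+1)\big)^n\le\varepsilon^d.$$

This proves (ii).

Number the events $a=1,2,\dots$ in order of time. Call a path *heavy* if at least $n/6$ of its $n$ points are bad. Let $Z_{a,n}$ count the heavy paths with $n$ points that start at event $a$, and put $Z_a=\sum_nZ_{a,n}$. By (5) and Minkowski's inequality,

$$\mathbb EZ_a\le\sum_{n\ge1}(\Delta+1)^{n-1}(2\sigma)^n\le4\sigma,\qquad\|Z_{a,n}\|_2\le(\Delta+1)^{n-1}(2\sigma)^{n/2}\le2^{-n}.\tag{11}$$

Thus $\mathbb P(Z_{a,n}\ge1)\le4^{-n}$, and $\sum_a\sum_{n\ge\ln a}4^{-n}<\infty$. By the Borel–Cantelli lemma, there is an a.s. finite $C$ such that every heavy path from every event $a$ has at most $\ln a+C$ points. Together with (10), this proves (iii).

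**Part III: The cost.** Let $H_a$ be the cost that APPEND-PACKET would have if called at event $a$. These variables are i.i.d. and bounded, with mean at most $\Gamma_y$. By (9), they bound the cost of all points with $M=0$.

A point with $M>0$ costs at most $F$, and it directly follows a point with $Y>0$. Each point with $Y>0$ has at most $\Delta+1$ successors and is the end of a heavy path from an event. Hence

$$N(k)\le\sum_{a\le B(k)}\big(H_a+(\Delta+1)FZ_a\big).\tag{12}$$

The bound on $\mathbb EN(k)$ follows from (5) and (11).

The variables $Z_{a,n}$ and $Z_{a',n}$ are independent if the two events are at least $n$ frames apart. For each $a$, this excludes at most $2n|\mathcal E|$ indices $a'$. By (11), the standard deviation of $\sum_{a\le b}Z_a$ is at most

$$\sum_{n\ge1}2^{-n}\sqrt{2n|\mathcal E|b}=O(\sqrt b).$$

Chebyshev's inequality and the Borel–Cantelli lemma give $\limsup b^{-1}\sum_{a\le b}Z_a\le4\sigma$ a.s. along the squares. Since $Z_a\ge0$, this extends to all $b$. The strong law for $H_a$ and (12) complete the proof of (i). ∎

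The next theorem shows that $\Gamma(p)$ cannot be lowered, even with a far weaker requirement on the lag.

**Theorem 2.** Let Assumptions 1–3 hold and let $g(k)\to\infty$ be any deterministic sequence. There are a one-bit algorithm and random inputs, with $B(k)\to\infty$ and $\kappa(k)\to0$ a.s., for which the following holds. Every emulator that a.s. satisfies $\ell(k)\le k-g(k)$ for all large $k$ has

$$\liminf_{k\to\infty}\frac{N(k)}{B(k)}\ge\Gamma(p)\quad\text{a.s.}$$

The emulator may have any period, use packets of any size and shared random numbers, and be designed for this algorithm and this $p$.

*Proof.* Write $\Gamma=\Gamma(p)$ and $\eta=1/(1+\Gamma)$. Choose $k_1<k_2<\cdots$ with $g(k_{j+1}-1)\ge k_j$ and $k_j/j\to\infty$. In round $k_j$, sensor 1 receives an independent Bernoulli$(\eta)$ input $\xi_j$. If $\xi_j=1$, it sends a packet to a fixed neighbor, say sensor 2. All other inputs are constant and nothing else is sent.

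*Window* $j$ consists of periods $k_j,\dots,k_{j+1}-1$. Almost surely, for all large $j$, position $k_j$ of sensor 2's record is correct at the end of window $j$.

**Part I: A potential.** Define

$$V(x,y)=\min\{U_x+p^xU_y,\ U_y+p^yU_x\}.$$

This function is symmetric and bounded. By Lemma 1, $V(x,0)=U_x$ and $V(x,y)\ge W_x$. Since $W_1=1$, we have $V(x,y)\ge1$ unless $x=y=0$.

Put $A_x=1+qW_{x-1}$, so that $U_x=A_x+pU_{x-1}$. We claim that

$$A_x+pV(x-1,y)\ge V(x,y),\qquad x\ge1.\tag{13}$$

If $V(x-1,y)=U_{x-1}+p^{x-1}U_y$, the left side equals $U_x+p^xU_y$, and (13) holds. Otherwise,

$$U_y(1-p^{x-1})<U_{x-1}(1-p^y),$$

which forces $x\ge2$. As $A_x$ is nondecreasing, $U_{x-1}\le A_x(1-p^{x-1})/q$. Therefore $qU_y\le A_x(1-p^y)$, and

$$A_x+p(U_y+p^yU_{x-1})-(U_y+p^yU_x)=A_x(1-p^y)-qU_y\ge0.$$

This proves (13).

**Part II: Packets pay for the potential.** Condition on the emulator's random numbers and on all losses on links not incident to sensor 1. Regard sensor 1 as one party and all other sensors as a second party. Each party then acts deterministically on what it has observed. Count only the packets between the two parties, and list those within a slot in a fixed order.

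At any moment of a window, let $x$ and $y$ be the numbers of packets that the first and second party would send in the rest of the window if no further packet between them arrived. Each number is determined by that party's own observations. The pair changes only when a packet is sent, and it ends the window at $(0,0)$.

Suppose the first party sends a packet. With probability $p$, the pair becomes $(x-1,y)$. With probability $q$, it becomes $(x-1,y')$ for some $y'$, because the sender does not observe the outcome. In the latter case the potential is at least $W_{x-1}$. By (13), the conditional expected decrease of $V$ is at most one. By symmetry, the same holds for the second party.

Let $V_j$ be the potential at the start of window $j$, after $\xi_j$ is revealed. Let $N_J$ count the packets between the parties in windows $1,\dots,J$. The decreases of $V$ at these packets add up to $\sum_{j\le J}V_j$. After subtracting their conditional means, they form a bounded martingale difference sequence. The martingale strong law gives

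$$\sum_{j\le J}V_j\le N_J+o(N_J)+O(1)\quad\text{a.s.}\tag{14}$$

**Part III: Correctness forces a large potential.** Let $\mathcal H_j$ contain the conditioned variables and the history before window $j$. It determines the second party's initial number $y_j$. It also determines the first party's initial numbers $x_j(0)$ and $x_j(1)$ for the two values of $\xi_j$.

If $(x_j(0),y_j)\ne(0,0)$, then

$$\mathbb E[V_j\mid\mathcal H_j]\ge1-\eta=\eta\Gamma.$$

Suppose instead that $x_j(0)=y_j=0$. The second party then makes the same observations when $\xi_j=0$ as when $\xi_j=1$ and all $x_j(1)$ packets are lost. Position $k_j$ of the record is wrong in at least one of these cases. The conditional probability of an error at the end of the window is thus at least $\min\{1-\eta,\ \eta p^{x_j(1)}\}$.

Lévy's extension of the Borel–Cantelli lemma [15, §12.15] states that, almost surely, adapted events occur finitely often exactly when their conditional probabilities have a finite sum. The conditional error probabilities therefore tend to zero. If there are infinitely many windows of the second kind, then $x_j(1)\to\infty$ along them, and Lemma 1(b) gives

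$$\mathbb E[V_j\mid\mathcal H_j]=\eta U_{x_j(1)}\to\eta\Gamma.$$

Since the $V_j$ are bounded, the martingale strong law yields $\liminf J^{-1}\sum_{j\le J}V_j\ge\eta\Gamma$ a.s. By (14), $\liminf N_J/J\ge\eta\Gamma$. For $k$ in window $J+1$, we have $N(k)\ge N_J$ and $B(k)\le\sum_{j\le J+1}\xi_j\sim\eta J$. The theorem follows. ∎

**Remark 3.** As $p\to0$, the optimal cost tends to 2, although it is 1 at $p=0$. This jump is caused by the ambiguity of silence. If receivers could detect lost packets, a one-bit algorithm could be emulated with $N=B$ and $S=2$, by encoding the bit in the choice of slot.

Theorem 2 concerns reproducing a run. A particular estimator may converge without doing so, as the one in [1] does.

**Remark 4.** The order of the period is optimal for guarantee (ii) of Theorem 1. Let each leaf of a star send a fresh random bit in every round. With probability $1-(1-p^S)^\Delta$, the link from some leaf is down for a whole period. The center then errs with probability at least $1/2$. For $\varepsilon\le1/4$, guarantee (ii) thus forces $\Delta p^S\le4\varepsilon$, that is, $S\ge\ln(\Delta/4\varepsilon)/\ln(1/p)$.

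Without slowdown, the lag depends on how bursty the true run is. For $\rho>0$, define

$$Q_\rho(k)=\max_{0\le l\le l'\le k}\{B(l')-B(l)-\rho(l'-l)\}\le B(k).$$

**Theorem 3.** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. Suppose that the sensors know $m$ and $|\mathcal E|$ and share a sequence of random numbers. Then there are $\rho>0$ and an emulator with **period one** such that the following hold for every algorithm and every input sequence.

(i) $\mathbb EN(k)\le(2\Gamma(p)+\varepsilon)B(k)$ for all $k$. If $B(k)\to\infty$, then $\limsup_kN(k)/B(k)\le2\Gamma(p)+\varepsilon$ a.s.

(ii) $\ell(k)=O\big(1+Q_\rho(k)+\ln(1+B(k))\big)$ a.s. In particular, $\kappa(k)\to0$ implies $\ell(k)=o(k)$.

The number $\rho$ and the constant in (ii) depend on the network, $p$ and $\varepsilon$. If packets may carry a header of $\lceil2\log_2(8S)\rceil$ bits, where $S=O(\ln(2\Delta/\varepsilon))$ is a period from Theorem 1, then $2\Gamma(p)$ can be replaced by $\Gamma(p)$. If only $\bar p$ is known, $\Gamma_1$ replaces $\Gamma(p)$.

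*Proof.* Take $S$ from Theorem 1 and construct $\Pi'$ by Algorithm 2. Let $\omega\in\{1,2\}$ be the number of packets per notice. Parts I and II concern the loss-free run of $\Pi'$.

**Part I: One block.** Suppose that the earlier blocks were reproduced correctly. If no alarm is raised, every sensor's notices agree with its final plan, so the drafts satisfy (1). By induction on the offset, they are the true run. If an alarm is raised, it reaches all sensors and the repair produces the true run. Every block is therefore reproduced correctly.

Let the true run have $b$ packets in the block, and call an offset *busy* if it carries one. For $0\le l\le L$, consider the draft of sensor $i$ that is true at offsets below $l$ and silent from $l$ on. Let $t_i(l)$ be the first offset $l'\ge l$ at which the resulting plan has a packet, or $\infty$ if there is none. Let $\mathcal T$ be the set of all finite values $t_i(l)$. It does not depend on $(I,J)$.

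By (1), $t_i(l)=l$ exactly when $i$ truly sends at $l$. Thus $\mathcal T$ contains all busy offsets. Also, $t_i(l)=t_i(l+1)$ unless $i$ truly sends or receives at $l$, and $t_i(L)=\infty$. Each packet has one sender and one receiver, so $|\mathcal T|\le2b$.

Call $(I,J)$ *favorable* if $J\ge b$ and $\tau$ is strictly increasing on $\mathcal T$. We claim that in this case the notices sent before step $s$ are exactly the true packets whose offsets satisfy $\tau(l)<s$.

The claim holds for $s=0$. Assume it for $s$. Let $l^*$ be the first busy offset with $\tau(l^*)\ge s$, or $L$ if there is none. By monotonicity, the notices sent so far are the true packets at offsets below $l^*$. The offset selected by sensor $i$ is therefore $t_i(l^*)$.

If $l^*=L$, nobody transmits. Otherwise, every finite $t_i(l^*)$ satisfies

$$\tau(t_i(l^*))\ge\tau(l^*)\ge s.$$

Equality holds throughout exactly when $t_i(l^*)=l^*$ and $\tau(l^*)=s$. So step $s$ sends the true packets at $l^*$ if $\tau(l^*)=s$, and nothing otherwise. The limit $J\ge b$ does not interfere, and no other busy offset has $\tau$-value $s$. This proves the claim.

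A favorable block thus uses $b$ notices and raises no alarm. In particular, a block with $b=0$ costs nothing. Any block uses at most $J|\mathcal E|$ notices, $|\mathcal E|$ alarm packets and $b$ repair packets. Its cost $X$ therefore satisfies

$$X\le\omega\big(b+2|\mathcal E|\,J\,\mathbf 1_{\{\text{unfavorable}\}}\big).$$

For each pair of consecutive elements of $\mathcal T$, only one value of $I$ can spoil their strict order. Hence $\tau$ fails to be strictly increasing on $\mathcal T$ with probability at most $2b/K$. Moreover, $\mathbb EJ\le K/c$ and $\mathbb E[J\mathbf 1_{\{J<b\}}]\le2b/c$. Since $I$ and $J$ are independent,

$$\mathbb EX\le\omega b\,(1+8|\mathcal E|/c)\le\omega(1+\varepsilon)b.\tag{15}$$

**Part II: Keeping pace.** The fast pass takes $(L/\mu^2)\cdot2\mu S=L/4$ slots. The check takes $mS\le L/4$ slots. A repair takes $SL$ slots and occurs only in a block with a true packet.

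Let block $w$ have $b_w$ true packets and be finished at slot $T_w$, with $T_0=0$. Then

$$T_w\le\max\{T_{w-1},wL\}+L/2+SLb_w.$$

Put $\rho=1/(2SL)$. Iterating this inequality gives

$$T_w\le wL+L+\max_{1\le v\le w}\Big\{SL\sum_{j=v}^wb_j-\frac{(w-v+1)L}2\Big\}\le wL+L+SL\,Q_\rho(wL).\tag{16}$$

**Part III: Adding the losses.** Run $\Pi'$ by Algorithm 1, and apply Theorem 1 conditionally on the shared random numbers. Let $B'$ and $\ell'$ denote the packet count and the lag for $\Pi'$. Only blocks with $wL<k$ have started by slot $k$, so

$$B'(\lceil k/S\rceil)\le\sum_{wL<k}X_w.$$

By (15) and Theorem 1(i),

$$\mathbb EN(k)\le\omega(1+\varepsilon)(\Gamma(p)+\varepsilon)B(k).$$

The costs $X_w$ of the nonempty blocks are independent and uniformly bounded, and each such block has $b_w\ge1$. The strong law therefore gives the same constant for $\limsup N(k)/B(k)$ when $B(k)\to\infty$. Rescaling $\varepsilon$ proves (i) and its variants.

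At slot $k$, each sensor replays $\Pi'$ on its records from period $s=\lfloor k/S\rfloor$ and outputs the blocks that are finished in this replay. Every block with $T_w\le(s-\ell'(s))S$ is output correctly. By (16),

$$\ell(k)\le2L+S+S\ell'(s)+SL\,Q_\rho(k).$$

The bounded block costs give $B'(s)=O(B(k))$. Theorem 1(iii) now proves (ii). ∎

**Corollary 1.** In the setting of Theorem 3, let $\Pi$ be a distributed estimator for loss-free links. Let $\lambda_k\to\infty$ be deterministic integers with $\lambda_k=o(k)$. Assume one of the following.

(a) $B(k)=o(\lambda_k)$ a.s.

(b) $\lambda_k/\ln k\to\infty$, and the conditional probability that round $k$ has a packet, given the earlier rounds, is at most a deterministic $\eta_k\to0$.

At slot $k$, let sensor $i$ report the estimate $\check\theta_{k,i}$ for round $k-\lambda_k$ computed from its records, or any value if they are too short. Then, almost surely,

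$$\check\theta_{k,i}=\hat\theta_{k-\lambda_k,i}\quad\text{for all }i\text{ and all large }k.$$

In particular, every almost sure error bound $O(k^{-\alpha}(\ln k)^\beta)$ and every limit law of $k^\alpha(\hat\theta_{k,i}-\theta)$ holds for $\check\theta_{k,i}$ as well.

*Proof.* It suffices to show that $\ell(k)=o(\lambda_k)$ a.s. In case (a), this follows from Theorem 3(ii) and $Q_\rho\le B$.

In case (b), choose $l_0$ such that $\eta_le^{|\mathcal E|}\le\rho$ for $l>l_0$. For $l_0\le l\le l'$, the variable $\exp\{B(l')-B(l)-\rho(l'-l)\}$ has mean at most one. It therefore exceeds $(l')^3$ with probability at most $(l')^{-3}$. These probabilities are summable over the pairs $(l,l')$, so $Q_\rho(k)=O(\ln k)$ a.s. Theorem 3(ii) applies again. ∎

**Remark 5.** Case (a) covers every estimator with $\kappa(k)=O(k^{-\nu})$ a.s. for some $\nu\in(0,1)$, including that of [3]. One may take $\lambda_k=\lceil k^{1-\nu/2}\rceil$. Case (b) covers the trigger of [1] with $\nu>0$. Thus packet loss leaves the convergence rate unchanged and multiplies the bit-rate by a constant that does not depend on the network. Only an upper bound on $p$ is needed.

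The block length $L$ is doubly exponential in $|\mathcal E|/\varepsilon$, so Theorem 3 and Corollary 1 are asymptotic statements. Theorem 1 has no such constant.

## V. NUMERICAL EXAMPLE

The following values are computed from (2) and (3), using Lemma 1(c) to stop the search over $y$. They are not simulation results.

| Loss probability $p$ | Optimal $y$ | Optimal cost $\Gamma(p)$ | Single acknowledgment, $\Gamma_1$ | Cost of one delivery, $1/q$ |
|---|---|---|---|---|
| 0.10 | 1 | 2.346 | 2.346 | 1.111 |
| 0.30 | 1 | 3.469 | 3.469 | 1.429 |
| 0.50 | 2 | 5.333 | 6.000 | 2.000 |
| 0.75 | 4 | 11.703 | 20.000 | 4.000 |

At $p=0.1$, the value used in the example of [1], every algorithm on every network can be emulated with 2.35 packets per original packet, and 2.34 is impossible in the worst case. In the setting of Theorem 3, a one-bit algorithm with vanishing bit-rate can be emulated without slowdown using 4.70 one-bit packets per original bit. Under heavy loss, answering each reception with a burst is considerably cheaper than answering with one acknowledgment.

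## VI. CONCLUSIONS

On synchronous bidirectional networks with independent losses and exogenous inputs, every event-triggered algorithm can be emulated at a constant factor in packets. The optimal worst-case factor is $\Gamma(p)$, whatever the network. When the bit-rate vanishes, shared random numbers remove the slowdown and keep the factor independent of the network.

Several questions remain open. Without headers and without slowdown, the optimal factor is only located between $\Gamma(p)$ and $2\Gamma(p)$. The block length in Algorithm 2 is very large, and both emulators store their histories. Broadcast-only radios, collisions and closed-loop inputs are not covered.

## REFERENCES

[1] Y. Wang, Y. Zhao, J.-F. Zhang, and K. H. Johansson, "Quantized distributed estimation with event-triggered communication and packet loss," arXiv:2511.21906, 2025.

[2] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," *SIAM J. Control Optim.*, vol. 60, no. 2, pp. 992–1017, 2022.

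[3] J. Ke, X. Lu, Y. Zhao, and J.-F. Zhang, "Signal-comparison-based distributed estimation under decaying average data rate communications," *SIAM J. Control Optim.*, vol. 63, no. 2, pp. 1129–1155, 2025.

[4] L. Xu, Y. Mo, and L. Xie, "Remote state estimation with stochastic event-triggered sensor schedule in the presence of packet drops," arXiv:1810.03310, 2018.

[5] T. Soleymani, M. Assaad, and J. S. Baras, "Remote state estimation over unreliable channels with unreliable feedback: Strategies and limits," arXiv:2501.13192, 2025.

[6] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[7] K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz, and G. Zuzic, "Erasure correction for noisy radio networks," arXiv:1805.04165, 2018.

[8] R. Gelles and S. Iyer, "Interactive coding resilient to an unknown number of erasures," arXiv:1811.02527, 2018.

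[9] R. Gelles, Y. T. Kalai, and G. Ramnarayan, "Efficient multiparty interactive coding for insertions, deletions and substitutions," arXiv:1901.09863, 2019.

[10] R. Gelles and Y. T. Kalai, "Constant-rate interactive coding is impossible, even in constant-degree networks," in *Proc. ITCS*, 2017.

[11] F. C. Chu and J. Y. Halpern, "A decision-theoretic approach to reliable message delivery," arXiv:cs/9909015, 1999.

[12] D. R. Jefferson, "Virtual time," *ACM Trans. Program. Lang. Syst.*, vol. 7, no. 3, 1985.

[13] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Commun. ACM*, vol. 12, no. 5, 1969.

[14] M. L. Fredman and D. E. Willard, "Surpassing the information theoretic bound with fusion trees," *J. Comput. Syst. Sci.*, vol. 47, no. 3, 1993.

[15] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
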